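\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}

\title{A Proof without Blocking of the Bernstein-type Inequality for $\cC$-mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the Bernstein-type inequality of Hang and Steinwart for
geometrically $\cC$-mixing and time-reversed $\cC$-mixing processes, with the original
assumptions and constants. The mixing condition is applied once to each observation, with a
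conditional probability of the deviation event as the test function, and these conditional
probabilities then telescope. The proof needs no blocks, no induction, and no estimate for the
Laplace transform of a sum. It uses only the definition of conditional expectation and two
elementary inequalities for the exponential function.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bernstein's inequality controls the deviations of an empirical mean in terms of the variance
of a single observation, and many fast rates in statistics and learning theory rest on this
feature. Since observations that arrive over time are seldom independent, the inequality has
been extended to $\alpha$-mixing processes \cite{MoMa96,MePeRi09}, to $\phi$-mixing processes
\cite{Samson00}, and to other weakly dependent time series \cite{Wintenberger10}.

Deterministic dynamical systems typically fail the classical mixing conditions, although their
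correlations may decay quickly when one of the two observables is regular. The $\cC$-mixing
coefficients of Maume-Deschamps \cite{Maume06} measure this kind of decay. For geometrically
decreasing coefficients, Hang and Steinwart \cite[Theorem 3.1]{HaSt17} showed that Bernstein's
inequality survives at the price of a power of $\log n$, and they deduced oracle inequalities
and learning rates from it. Variants with a smaller power of $\log n$ were later obtained for
Banach-valued sums \cite{BlZa19} and for random fields \cite{YuSp22}. All three papers rely on
blocking. In its basic form, which Hoeffding \cite{Hoeffding63} already used for $m$-dependent
variables, this method splits the sample into sparse subsamples, bounds an exponential moment
along each of them, and recombines the results.

In this work, we prove the theorem of \cite{HaSt17} without these steps. The $\cC$-mixing
condition allows us to test an observation against any integrable function of the remote past,
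at a cost proportional to the $L_1$-norm of that function. In \cite{HaSt17} the test function is
a partial product of exponentials. Its norm is an earlier instance of the quantity to be
estimated, which leads to a recursion. We take instead the conditional probability of the
deviation event $E$ given the remote past. Its norm is the probability of $E$ at all times, and
so no recursion arises.

Conditioning on the deviation event is an idea from information theory, see Csisz\'ar
\cite{Csiszar84} and Marton \cite{Marton86}. The closest argument we know is that of Gavinsky,
Lovett, Saks, and Srinivasan \cite{GaLoSaSr15}, see Example \ref{ex:readk}. We are not aware of an
earlier use of this idea for $\cC$-mixing processes.

Section \ref{sec:mixing} contains the definitions. In Section \ref{sec:bernstein} we state the
inequality and compare our argument with earlier ones. The proof, which quotes no result from
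these works, is given in Section \ref{sec:proofs}.

\section{$\cC$-mixing processes}\label{sec:mixing}

We work in the setting of \cite{HaSt17}. Let $(Z,\mathcal B)$ be a measurable space, and let
$\cC(Z)$ be a vector space of bounded measurable functions $f:Z\to\mathbb R$ that carries a
semi-norm $\|\cdot\|$. We put $\|f\|_{\cC}:=\|f\|_\infty+\|f\|$. The standing assumption is that,
for every $f\in\cC(Z)$, the function $e^f$ belongs to $\cC(Z)$ and
\begin{align}\label{expproperty}
\bigl\|e^f\bigr\|\le\bigl\|e^f\bigr\|_\infty\,\|f\|.
\end{align}
The zero semi-norm, the total variation, and the H\"older semi-norms are examples.

Let $\cZ:=(Z_n)_{n\ge0}$ be a stationary $Z$-valued process on a probability space
$(\Omega,\cA,\mu)$, and let $P$ be the common distribution of the $Z_n$. We write
$\cA_0^j:=\sigma(Z_0,\dots,Z_j)$ and $\cA_j^\infty:=\sigma(Z_j,Z_{j+1},\dots)$, as well as
$\mathrm{cor}(\psi,\varphi):=\E_\mu(\psi\varphi)-\E_\mu\psi\,\E_\mu\varphi$.

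\begin{definition}\label{def:mixing}
Let $(d_k)_{k\ge0}$ be a non-negative sequence tending to $0$. The process $\cZ$ is $\cC$-mixing
with rate $(d_k)_{k\ge 0}$ if, for all $j,k\ge0$ and $f\in\cC(Z)$,
\begin{align}\label{forward}
\mathrm{cor}\bigl(\psi,f(Z_{j+k})\bigr)\le d_k\,\|\psi\|_{L_1(\mu)}\|f\|_{\cC},
\qquad \psi\in L_1(\cA_0^j,\mu).
\end{align}
It is time-reversed $\cC$-mixing with this rate if, for all $j,k\ge0$ and $f\in\cC(Z)$,
\begin{align}\label{reversed}
\mathrm{cor}\bigl(\psi,f(Z_j)\bigr)\le d_k\,\|\psi\|_{L_1(\mu)}\|f\|_{\cC},
\qquad \psi\in L_1(\cA_{j+k}^\infty,\mu).
\end{align}
In both cases the mixing is called geometric if there are $b>0$, $c\ge0$, and $\gamma>0$ with
\begin{align}\label{rate}
d_k=c\exp(-bk^\gamma),\qquad k\ge1.
\end{align}
\end{definition}

Stationary $\phi$-mixing processes satisfy \eqref{forward}, and many piecewise expanding maps
satisfy \eqref{reversed}. For these and further examples see \cite{Maume06} and
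\cite[Section 2]{HaSt17}.

\section{A Bernstein-type inequality}\label{sec:bernstein}

The result to be proved is \cite[Theorem 3.1]{HaSt17}.

\begin{theorem}[Hang and Steinwart]\label{thm:main}
Assume \eqref{expproperty}, and let the stationary process $\cZ$ be $\cC$-mixing or time-reversed
$\cC$-mixing with the rate \eqref{rate}. Let $A>0$, $B>0$, $\sigma\ge0$, and $h\in\cC(Z)$ satisfy
\[
\E_Ph=0,\qquad \|h\|\le A,\qquad \|h\|_\infty\le B,\qquad \E_Ph^2\le\sigma^2,
\]
and suppose that
\begin{align}\label{nzero}
n\ge n_0:=\max\biggl\{\min\Bigl\{m\ge3:\ m^2\ge\frac{808c(3A+B)}{B},\
\frac{m}{(\log m)^{2/\gamma}}\ge4\Bigr\},\ e^{3/b}\biggr\}.
\end{align}
Then, for every $\e>0$,
\begin{align}\label{bernstein1}
\mu\biggl(\frac1n\sum_{i=1}^nh(Z_i)\ge\e\biggr)
\le2\exp\biggl(-\frac{n\e^2}{8(\log n)^{2/\gamma}(\sigma^2+\e B/3)}\biggr),
\end{align}
and, for every $\tau>0$,
\begin{align}\label{bernstein2}
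\mu\Biggl(\frac1n\sum_{i=1}^nh(Z_i)\ge
\sqrt{\frac{8(\log n)^{2/\gamma}\sigma^2\tau}{n}}+\frac{8(\log n)^{2/\gamma}B\tau}{3n}\Biggr)
\le2e^{-\tau}.
\end{align}
\end{theorem}

On the way we shall see that, for an arbitrary rate and all integers $n,k\ge1$,
\begin{align}\label{general}
\mu\biggl(\frac1n\sum_{i=1}^nh(Z_i)\ge\e\biggr)
\le\exp\biggl(-\frac{n\e^2}{4k(\sigma^2+\e B/3)}+\frac{e\,n\,d_k\,(A+B)}{kB}\biggr).
\end{align}
Inequality \eqref{bernstein1} comes from one choice of the lag $k$. The following examples relate
the proof and the bound \eqref{general} to earlier work.

\begin{example}
The original proof \cite[Lemmas 5.1--5.4]{HaSt17} divides $\{1,\dots,n\}$ into the residue classes
modulo $k$ and separates them by a weighted Jensen inequality. Within a class, it compares the
expectation of a product with the product of the expectations. The error obeys a recursion, which
is derived for each direction of time, solved by induction, and estimated by a binomial expansion
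under a smallness condition. This bounds the Laplace transform of the sum, and Markov's inequality
finishes the argument.

That route can be tightened, by using H\"older's inequality across the classes and a one-sided
recursion within them, and it then leads to \eqref{general} as well. It still consists of a
partition, an induction, a recombination, and Markov's inequality. In Lemma \ref{lem:key}, one
telescoping product does the work of all four. From \cite{HaSt17} we keep the use of
\eqref{expproperty} to bound $\|e^{th}\|_{\cC}$ and the choice $k\approx(\log n)^{2/\gamma}$.
\end{example}

\begin{example}
For the rate \eqref{rate}, let $K:=\max\{2,4c(A+B)/B\}$ and
$k:=\lceil(b^{-1}\log(Kn))^{1/\gamma}\rceil$. Then $d_k\le c/(Kn)$, so the last term in
\eqref{general} is at most $e/4<\log2$. For all $n\ge1$, the left-hand side of \eqref{general} is
therefore at most
\[
2\exp\biggl(-\frac{n\e^2}{4k(\sigma^2+\e B/3)}\biggr),
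\]
where $k$ is now of order $(\log n)^{1/\gamma}$. This improved order is due to Blanchard and
Zadorozhnyi \cite{BlZa19}, who combine blocking with a second-order expansion of the norm and make
a different assumption on the semi-norm. Yuan and Spindler \cite{YuSp22} obtain it under
\eqref{expproperty} by blocking and a bound on the Laplace transform, with the prefactor $8$ and
with $\sigma^2+\e B$ in the denominator. The Banach-valued and multi-indexed settings of these two
papers are not considered here.
\end{example}

\begin{example}\label{ex:readk}
Consider Boolean functions of independent variables such that each variable enters at most $k$ of
the functions. For their sum, \cite{GaLoSaSr15} proves Chernoff's bound with the exponent divided
by $k$. The proof conditions on the deviation event and applies a version of Shearer's lemma, whose
content is that each term in the chain rule for relative entropy is counted at most $k$ times. The
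cancellation in \eqref{telescope} below is a pointwise analogue of this count. It requires neither
entropy nor underlying independent variables.
\end{example}

\section{Proofs}\label{sec:proofs}

We first bound the mean of a sum conditionally on an arbitrary event.

\begin{lemma}\label{lem:key}
Let $\cZ$ be stationary and $\cC$-mixing or time-reversed $\cC$-mixing with rate $(d_k)_{k\ge0}$.
Let $n,k\ge1$ be integers, let $g\in\cC(Z)$, and put $\rho:=\E_Pe^g+d_k\|e^g\|_{\cC}$. Then every
event $E$ with $p:=\mu(E)>0$ satisfies
\[
\frac1p\int_E\sum_{i=1}^ng(Z_i)\,d\mu+k\log p\ \le\ n(\rho-1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
For $1\le i\le n$, let $X_i:=Z_i$ in the case \eqref{forward} and $X_i:=Z_{n+1-i}$ in the case
\eqref{reversed}. Define
\[
p_i:=\mu(E\mid X_1,\dots,X_i)\in[0,1]
\qquad\text{and}\qquad
R_i:=e^{g(X_i)}\,\frac{p_{i-k}}{p_i},
\]
where $p_j:=p$ for $j\le0$, and $R_i:=0$ on $\{p_i=0\}$. Note that $p_i>0$ almost surely on $E$,
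because $\mu(E\cap\{p_i=0\})=\int_{\{p_i=0\}}p_i\,d\mu=0$.

Since $R_i$ is a non-negative function of $X_1,\dots,X_i$, we have
\begin{align}\label{onestep}
\int_ER_i\,d\mu=\E_\mu(p_iR_i)\le\E_\mu\bigl(p_{i-k}\,e^{g(X_i)}\bigr)\le p\rho.
\end{align}
For $i>k$, the last step is \eqref{forward} or \eqref{reversed} with $f:=e^g$ and $\psi:=p_{i-k}$,
whose mean and $L_1$-norm both equal $p$. For $i\le k$, it holds because $p_{i-k}$ is the
constant $p$.

On the other hand, $x-1\ge\log x$ shows that, almost surely on $E$,
\begin{align}\label{telescope}
\sum_{i=1}^n(R_i-1)\ge\log\prod_{i=1}^nR_i
=\sum_{i=1}^ng(X_i)+\log\frac{p^k}{p_{n-k+1}\cdots p_n}
\ge\sum_{i=1}^ng(Z_i)+k\log p.
\end{align}
Now integrate \eqref{telescope} over $E$, apply \eqref{onestep}, and divide by $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $E$ be the event in \eqref{bernstein1}. We may assume $p:=\mu(E)>0$. Put
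$t:=\e/(3\sigma^2+\e B)$, so that $tB\le1$ and $t\sigma^2\le\e/3$. For $|x|\le1$, the exponential
series gives $e^x\le1+x+(e-2)x^2\le1+x+\frac34x^2$. This and \eqref{expproperty} yield
\[
\E_Pe^{th}-1\le\frac34t^2\sigma^2\le\frac{t\e}4
\qquad\text{and}\qquad
\bigl\|e^{th}\bigr\|_{\cC}\le e(1+tA)\le\frac{e(A+B)}{B}.
\]
Lemma \ref{lem:key} with $g:=th$ therefore shows, for all $n,k\ge1$, that
\[
nt\e+k\log p\le\frac{nt\e}4+\frac{e\,n\,d_k\,(A+B)}{B}.
\]
Since $\frac34t\e=\e^2/(4(\sigma^2+\e B/3))$, this is \eqref{general}.

Now let $n\ge n_0$ and $k:=\lceil(\log n)^{2/\gamma}\rceil$. From $n\ge3$ we get
$k\le2(\log n)^{2/\gamma}$, and from $n\ge e^{3/b}$ we get $d_k\le c\exp(-b(\log n)^2)\le cn^{-3}$.
By \eqref{nzero}, the last term in \eqref{general} is thus at most
\[
\frac{e\,c\,(A+B)}{Bn^2}\le\frac e{808}<\log2,
\]
and \eqref{bernstein1} follows.

Finally, for $\tau>0$ put $u:=8(\log n)^{2/\gamma}\tau/n$. The threshold in \eqref{bernstein2} is
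$\e:=\sigma\sqrt u+uB/3$, and it satisfies
$\e^2=\e\sigma\sqrt u+\e uB/3\ge u(\sigma^2+\e B/3)$. For this $\e$, the right-hand side of
\eqref{bernstein1} is at most $2e^{-\tau}$, which proves \eqref{bernstein2}.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{BlZa19}
G.~Blanchard and O.~Zadorozhnyi.
Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods.
\emph{Bernoulli}, 25(4B):3421--3458, 2019.

\bibitem{Csiszar84}
I.~Csisz\'ar.
Sanov property, generalized $I$-projection and a conditional limit theorem.
\emph{Ann. Probab.}, 12:768--793, 1984.

\bibitem{GaLoSaSr15}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan.
A tail bound for read-$k$ families of functions.
\emph{Random Structures Algorithms}, 47:99--108, 2015. arXiv:1205.1478.

\bibitem{HaSt17}
H.~Hang and I.~Steinwart.
A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning.
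\emph{Ann. Statist.}, 45(2):708--743, 2017.
Statements are numbered as in the January 2015 preprint, arXiv:1501.03059.

\bibitem{Hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Marton86}
K.~Marton.
A simple proof of the blowing-up lemma.
\emph{IEEE Trans. Inform. Theory}, 32:445--446, 1986.

\bibitem{Maume06}
V.~Maume-Deschamps.
Exponential inequalities and functional estimations for weak dependent data; applications to dynamical systems.
\emph{Stoch. Dyn.}, 6:535--560, 2006.

\bibitem{MePeRi09}
F.~Merlev\`ede, M.~Peligrad, and E.~Rio.
Bernstein inequality and moderate deviations under strong mixing conditions.
In \emph{High Dimensional Probability V}, pages 273--292. Inst. Math. Statist., 2009.

\bibitem{MoMa96}
D.~S. Modha and E.~Masry.
Minimum complexity regression estimation with weakly dependent observations.
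\emph{IEEE Trans. Inform. Theory}, 42:2133--2145, 1996.

\bibitem{Samson00}
P.-M. Samson.
Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes.
\emph{Ann. Probab.}, 28:416--461, 2000.

\bibitem{Wintenberger10}
O.~Wintenberger.
Deviation inequalities for sums of weakly dependent time series.
\emph{Electron. Commun. Probab.}, 15:489--503, 2010.

\bibitem{YuSp22}
Z.~Yuan and M.~Spindler.
An improved Bernstein-type inequality for $\cC$-mixing-type processes and its application to kernel smoothing.
arXiv:2208.11481, 2022. Also listed under this number as Z.~Yuan and H.~Dette,
Exponential inequalities for some mixing processes and dynamic systems.

\end{thebibliography}
}

\end{document}
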